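# MDC Enhanced IoT Networks Near Capacity: Optimal Collection Delay and a Phase Transition in Collector Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest mean collection delay that scheduling can achieve in an infinite planar network served by a Poisson field of uncontrolled mobile data collectors (MDCs). Packets arrive as a space-time Poisson process, which is the limit of dense, low-rate sensors. MDCs access the channel by ALOHA with the throughput-maximizing probability. The success of a link depends on the positions of all active MDCs, but not on which packet in the contact area is chosen. As the load $\rho$ tends to one, the optimal delay has two phases, separated by an explicit MDC density $\lambda_c$. Below $\lambda_c$, it is $\Theta((1-\rho)^{-1})$ under simple random waypoint mobility, $\Theta((1-\rho)^{-(z-1)})$ under Lévy walks of index $z\in(1,2)$, and polylogarithmic in $1/(1-\rho)$ under straight-line motion. At or above $\lambda_c$, it is polylogarithmic for all three models. The upper bounds come from an explicit causal multiscale scheduler, and the lower bounds hold for every causal scheduler. No mean-field or renewal approximation is used.

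## I. INTRODUCTION

Vehicles, people and animals can carry receivers that pick up data from the sensors they pass [2]. Such mobile data collectors (MDCs) replace long radio links by short ones, at the price of delay. Their routes are usually outside the operator's control. The design questions are therefore how much delay is unavoidable, and how it depends on the number of MDCs and on the way they move.

Sun *et al.* [1] posed these questions for a Poisson field of MDCs under simple random waypoint (SRWP) mobility. They pointed out that a large-scale delay analysis for general mobility was missing. Their approach isolates one sensor, averages the interference, and treats contacts as a renewal process. Mobility then enters only through mean contact and inter-contact times, and the delay diverges near capacity as in a single queue.

A network offers more than a single queue does. An MDC can choose among the packets in its contact area, so spare service can be passed from one neighborhood to the next. On the other hand, a whole region can be short of MDCs for a long time. This paper determines the outcome of the competition between these two effects.

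### A. Related Work

Ramesan and Baccelli [3] proved stability and velocity comparisons for a queue among moving Poisson interferers, and compared mobility models by simulation and heavy-traffic approximation. Çelik and Modiano [4] used our traffic model with finitely many *controlled* collectors in a bounded region, and obtained delay $\Theta(1/(1-\rho))$. Infinite networks of interacting queues with static servers were analyzed in [5]. Lévy mobility was studied in [6], where delay is scaled with the number of nodes rather than the load. The phase transition in [7] concerns the transmission time of one packet, without queueing. These works do not give the optimal queueing delay of an infinite network with mobile servers.

Our scheduler belongs to the family of dyadic balancing methods. These go back to optimal matching [8] and were used for dynamic matching by Kanoria [9]. The closest construction is that of Bansal and Feldheim [10], who balance balls in bins by routing Haar-function drifts along fixed flows. In our problem the edge capacities are supplied by the moving servers themselves, and the imbalance has long memory.

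The optimal spatial ALOHA probability is classical [11], as is the long memory of Poisson systems of random walks [12]. In conservative particle systems, time averages are known to fluctuate less when their mean has zero derivative in the density [13]. Lemma 3 is a quantitative form of that idea for SINR service.

### B. Contributions and Organization

Let $\varepsilon=1-\rho$. For the model of Section II (dense sensors, optimally tuned ALOHA, and link quality independent of the packet chosen), we prove the following orders for the optimal mean delay from arrival to collection.

| Mobility | Sparse fleet, $\lambda_m<\lambda_c$ | Dense fleet, $\lambda_m\ge\lambda_c$ |
|---|---|---|
| SRWP | $\Theta(\varepsilon^{-1})$ | polylogarithmic |
| Lévy walk, $1<z<2$ | $\Theta(\varepsilon^{-(z-1)})$ | polylogarithmic |
| Straight line | polylogarithmic | polylogarithmic |

- We construct a causal scheduler that turns a bound on service fluctuations into a bound on delay. It needs no knowledge of future trajectories.
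- We prove matching converses in the polynomial cases. Thus mobility models with the same capacity and coverage probability realize every delay exponent in $[0,1]$.
- We show that in the dense phase interference cancels the leading fluctuation of the service, which removes the polynomial cost of slow mobility.
- We prove a lower bound of order $\log(1/\varepsilon)$ in all cases. The exact power of the logarithm in the polylogarithmic entries remains open.

Section II gives the model. Section III characterizes contacts and queues, Section IV proves the delay bounds, and Section V discusses them. Section VI concludes.

**TABLE I: SUMMARY OF NOTATION**

| Notation | Definition |
|---|---|
| $\lambda_m,\mu,\lambda_c$ | MDC density, active MDC density, critical density |
| $R_s,T_s,\alpha$ | Contact radius, SINR threshold, path loss exponent |
| $v,w,w_0,z$ | Speed, minimum walk duration, pause duration, mobility index |
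| $\xi,\Gamma,\rho$ | Arrival intensity, capacity per unit area, load |
| $A_b,S_b,L_b$ | Arrivals, successful links and backlog in cell $b$ |
| $c,C$ | Positive constants that may depend on all model parameters except $\rho$ |

## II. SYSTEM MODEL

### A. Network Model

Time is slotted. MDC $i$ is at $x_i+X_i(t)$ in slot $t$. The $x_i$ form a Poisson point process (PPP) of density $\lambda_m$ in $\mathbb R^2$, and the $X_i$ are independent copies of a path $X$ with $X(0)=0$. In every slot each MDC is active independently with probability $\vartheta$. The active positions in slot $t$ therefore form a PPP $\eta_t$ of density $\mu=\vartheta\lambda_m$.

We choose the unit of length so that $R_s=\sqrt5$ and divide the plane into unit *cells*, indexed by $b\in\mathbb Z^2$. An MDC can then reach every point of its own cell and of the four adjacent cells. For a square $Q$ of side $r$, we write $Q^+$ for the concentric square of side $r+6$. Only MDCs in $Q^+$ can reach $Q$.

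### B. Traffic Model and Transmission Strategy

The network starts empty. At the end of each slot, new packets appear as an independent PPP of intensity $\xi$ and wait where they appear.

In each slot, a *policy* gives every active MDC either a waiting packet within distance $R_s$ or a dummy packet. Different MDCs get different packets. A packet leaves if its link succeeds, and all link outcomes are observed. Policies are causal: they may use independent randomization, the past, and the current positions and activities.

Let $L_Q(t)$ be the backlog in $Q$ at the end of slot $t$. Following Little's law, we define the mean collection delay of a policy as

$$
\mathbf D=\limsup_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1{\xi N^2T}\sum_{t=1}^T \mathbb E L_{[0,N)^2}(t). \tag{1}
$$

We write $\mathbf D^*$ for its infimum over policies.

**Remark 1.** *This traffic is the limit of a Poisson sensor field whose density grows while the total traffic per unit area stays fixed. At finite Poisson density, a positive fraction of cells generate more traffic than the MDCs within reach can serve. The spatial mean (1) would then be infinite for every policy at every positive load.*

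### C. Mobility Model

**Definition 1.** An *epoch* consists of a pause of duration $w_0\ge0$ followed by a walk of duration $W$ at speed $v>0$ in an independent uniform direction. Epochs are i.i.d. and are started in equilibrium, so $X$ has stationary increments. For a fixed $w>0$ we consider three models, each with an index $z$.

- *SRWP*, as in [1]: $W=w$. We set $z=2$.
- *Lévy walk*: $\mathbb P(W>y)=(w/y)^z$ for $y\ge w$, with $1<z<2$.
- *Straight line*: one walk of infinite duration. We set $z=1$.

### D. Channel Model and Interference

Each link is budgeted for distance $R_s$, and the interference it causes is referred to the position of its MDC. For an active MDC at $y$,

$$
\mathrm{SINR}_y=\frac{P_sh_{yy}R_s^{-\alpha}}{\sigma^2+\sum_{y'\in\eta_t\setminus\{y\}}P_sh_{yy'}|y-y'|^{-\alpha}},\qquad \alpha>2 .
$$

Here $P_s$ is the transmit power and $\sigma^2$ the noise power. The gains are unit exponentials, independent over ordered pairs and slots. The link succeeds if $\mathrm{SINR}_y>T_s$. Given all positions and activities, links succeed independently, with probabilities

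$$
\pi_y=q\prod_{y'\in\eta_t\setminus\{y\}}\bigl(1-g(y-y')\bigr),\qquad g(x)=\frac1{1+|x|^\alpha/(T_sR_s^\alpha)},
$$

where $q=\exp(-T_s\sigma^2R_s^\alpha/P_s)$. By Slivnyak's theorem and the probability generating functional, the mean number of successes per cell and slot is

$$
\Gamma=q\mu e^{-\mu/\lambda_c},\qquad \lambda_c=\Bigl(\int g\Bigr)^{-1}=\frac{\alpha\sin(2\pi/\alpha)}{2\pi^2R_s^2T_s^{2/\alpha}} . \tag{2}
$$

We fix $\vartheta$ to maximize $\Gamma$, so that $\mu=\min\{\lambda_m,\lambda_c\}$. No policy can carry more than $\Gamma$ per unit area. The load is $\rho=\xi/\Gamma=1-\varepsilon$.

## III. CONTACT AND QUEUEING MODELING

### A. Contact Model Characterization

The first lemma expresses that an MDC needs about $r^z$ slots to travel a distance $r$. Let $\sigma_s$ be the end of the epoch in progress at time $s$, with $\sigma_s=\infty$ for straight lines. Let $\mathcal F_s$ be the history of the motion up to $\sigma_s$. Set $\gamma_0=1/2$ if $z<2$ and $\gamma_0=1/4$ if $z=2$.

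**Lemma 1.** *Let $Q$ be any square of side $r\ge1$, and let $u\ge1$ be an integer.*

*(a) There is $c_*>0$ such that $\mathbb P(\max_{0\le t\le c_*r^z}|X(t)|\le r/4)\ge1/2$ for all large $r$.*

*(b) $\mathbb E\bigl[\sum_{t=s}^{s+u-1}\mathbf 1\{X(t)\in Q\}\mid\mathcal F_s\bigr]\le Cu\,(r^z/u)^{2\gamma_0}$.*

*(c) The path spends at most $Cr$ slots of $[s,\sigma_s)$ in $Q$. If $r=1$, then $\mathbb P(X(t)\in Q\mid\mathcal F_s)\le C(1+t-\sigma_s)^{-1/2}$ on $\{t\ge\sigma_s\}$.*

*Proof:* See Appendix A.

From now on, squares are unions of cells. Let $A_b(t)$ count the arrivals in $b$. Let $S_b(t)$ count the successful links, real or dummy, of the MDCs located in $b$. The centered net input is

$$Z_b(t)=A_b(t)-S_b(t)+\varepsilon\Gamma .$$

A subscript $Q$ denotes a sum over the cells of $Q$. An argument $I$ or $(s,t]$ denotes a sum over the slots of that interval.

We also need opportunities to pass service between cells. In each slot, every cell points to one of its four neighbors, uniformly and independently. For an oriented edge $e=(b,b')$, let $N_e(t)=1$ if $b$ points to $b'$, contains exactly one active MDC, and that MDC's link succeeds. Otherwise let $N_e(t)=0$. Write $\bar N=\mathbb EN_e(t)\in(0,1)$. The processes $Z_b$ and $N_e$ do not depend on the policy.

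**Definition 2.** Let $\zeta\ge1$, $0<\gamma\le1/2$ and $\beta\ge1$. Property $\mathsf F(\zeta,\gamma,\beta)$ holds if

$$
\|Z_Q(I)\|_p\le Cp^\beta\,ru\,(r^\zeta/u)^\gamma,\qquad \|N_e(I)-\bar Nu\|_p\le Cp^\beta u^{1-\gamma} \tag{3}
$$

for all squares $Q$ of side $r$, intervals $I$ of $u$ slots, edges $e$ and integers $p\ge2$. Here $\|\cdot\|_p$ is the $L^p$ norm.

The boundary of $Q$ can pass order $ru$ packets during $I$. So (3) says that the imbalance of $Q$ falls below this amount once $u$ is much larger than $r^\zeta$.

**Lemma 2.** *At every MDC density, $\mathsf F(z,\gamma_0,1)$ holds.*

*Proof:* See Appendix B.

**Lemma 3.** *Let $\lambda_m\ge\lambda_c$ and $\kappa=\min\{1,(\alpha-2)/2\}$. Then $\mathsf F(1,\kappa/8,2)$ holds for all three mobility models.*

*Proof:* See Appendix C.

**Remark 2.** *When $\mu=\lambda_c$, an extra MDC destroys on average exactly as many successes as it adds. A lasting surplus or shortage of MDCs then has no first-order effect on the service of a large region.*

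### B. Queueing Model Characterization

We now define the scheduler. Put $r_k=2^k$, and let $n$ be the least integer $n\ge4$ with $r_n\ge1/\varepsilon$.

For $0\le k<n$, each dyadic square of side $2r_k$ carries three *Haar functions of level $k$*. They vanish outside the square and equal $\pm1$ on its quadrants, in the left–right, top–bottom and checkerboard patterns. For such a function $h$, let $d_h(t)=(2r_k)^{-2}\sum_bh(b)Z_b(t)$. If $Q^*$ is the dyadic square of side $r_n$ containing $b$, the Haar expansion reads

$$
Z_b(t)=r_n^{-2}Z_{Q^*}(t)+\sum_h h(b)\,d_h(t). \tag{4}
$$

A *flow* is an antisymmetric function on oriented edges. Its divergence at $b$ is its sum over the edges leaving $b$. Each $h$ sums to zero along every row, or along every column. Taking partial sums along these lines gives a flow $\varphi_h$ on the edges inside its square, with $\operatorname{div}\varphi_h=h$ and $|\varphi_h|\le r_k$.

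Choose budgets $c_k>0$ with $\sum_{k<n}c_k\le\bar N/6$, and put $\theta_k=c_k/r_k$. The scheduler keeps a *mismatch* $m_h$ for each Haar function and a *debt* $\ell_e$ for each oriented edge. All start at zero. In slot $t$ it acts as follows.

1. For $h$ of level $k$, let $f_h(t)$ be $m_h(t-1)$ clipped to $[-\theta_k,\theta_k]$. The requested flow is $F(t)=-\sum_hf_h(t)\varphi_h$.
2. If $b$ points to $b'$, contains exactly one active MDC, and $\ell_{(b,b')}(t-1)\ge1$, assign that MDC to $b'$. Assign every other active MDC to its own cell.
3. Each cell gives distinct waiting packets to its assigned MDCs for as long as it has any.
4. Let $y_{(b,b')}(t)$ be the number of successful links lent by $b$ to $b'$, minus the number lent by $b'$ to $b$. Update
$$
m_h(t)=m_h(t-1)-f_h(t)+d_h(t),\qquad \ell_e(t)=\ell_e(t-1)+F_e(t)-y_e(t).
$$

An edge lies inside at most one dyadic square of each size. Hence

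$$
|F_e(t)|\le3\sum_k\theta_kr_k\le\bar N/2\le1/2. \tag{5}
$$

For a sequence $\Xi(1),\Xi(2),\dots$ and $\theta>0$, define

$$\mathcal R_\theta[\Xi](t)=\max_{0\le s\le t}\bigl\{|\Xi(s,t]|-\theta(t-s)\bigr\}.$$

Let $B_b(t)$ be $A_b(t)$ plus the number of active MDCs in $b$ and its four neighbors, with $B_b(0)=0$. Put

$$Y_b(t)=B_b(t)+\sum_{h:\,h(b)\ne0}|m_h(t)|+\sum_{e\text{ leaving }b}|\ell_e(t)|.$$

**Lemma 4.** *On every sample path, with $k$ the level of $h$,*

$$
|m_h(t)|\le\theta_k+\mathcal R_{\theta_k}[d_h](t),\qquad \ell_e(t)\le2+\mathcal R_{\bar N/2}[N_e-\bar N](t), \tag{6}
$$

$$
L_b(t)\le\mathcal R_{\varepsilon\Gamma/2}[r_n^{-2}Z_{Q^*}](t)+2\max_{0\le s\le t}\Bigl\{Y_b(s)-\frac{\varepsilon\Gamma}2(t-s)\Bigr\}. \tag{7}
$$

*Proof:* For either choice of sign, $\pm m_h(t)\le(\pm m_h(t-1)-\theta_k)^+\pm d_h(t)$. Iterating gives the first bound in (6).

For the second, let $s\le t$ be the last slot with $\ell_e(s-1)<1$. Lending against $e$ occurs only when $\ell_e\le-1$, and it moves at most one unit. So (5) gives $\ell_e(s)\le3/2$. Throughout $(s,t]$ we have $y_e=N_e$. Therefore $\ell_e(t)\le3/2+\bar N(t-s)/2-N_e(s,t]$, as required.

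The number of successful links assigned to $b$ is $S_b-\operatorname{div}y(b)$. If $b$ has a packet for each assigned MDC in slot $t$, its backlog changes by $Z_b-\varepsilon\Gamma+\operatorname{div}y(b)$. Otherwise $L_b(t)\le B_b(t)$. Let $s\le t$ be the last slot of the second kind, or $0$ if there is none. Then

$$L_b(t)\le B_b(s)+Z_b(s,t]+\operatorname{div}y(s,t](b)-\varepsilon\Gamma(t-s).$$

By (4) and the update rules, the two middle terms add up to

$$r_n^{-2}Z_{Q^*}(s,t]+\sum_hh(b)\bigl(m_h(t)-m_h(s)\bigr)-\operatorname{div}\bigl(\ell(t)-\ell(s)\bigr)(b).$$

Splitting the drift $\varepsilon\Gamma$ into two halves gives (7). ∎

Since $\ell$ is antisymmetric, applying (6) to $e$ and to its reverse bounds $|\ell_e|$.

**Lemma 5.** *Let $0<\gamma\le1/2$, $l=\lceil2/\gamma\rceil$ and $\theta>0$. Let $p\ge4$ and $\tau\ge1$ be integers. Suppose that $\|\Xi(I)\|_{lp}\le\theta\tau^\gamma|I|^{1-\gamma}$ for every interval $I$. Then, for every interval $I'$ of $U$ slots,*

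$$\Bigl\|\max_{t\in I'}\mathcal R_\theta[\Xi](t)\Bigr\|_p\le C_\gamma\,\theta\tau\,(1+U/\tau)^{1/p},$$

*where $C_\gamma$ depends only on $\gamma$.*

*Proof:* See Appendix D.

## IV. PERFORMANCE ANALYSIS

**Theorem 1.** *In the model of Section II, $\mathbf D^*$ is finite for every $\rho<1$. For all sufficiently small $\varepsilon=1-\rho$, the following hold.*

*(i) If $\lambda_m<\lambda_c$ and the MDCs follow SRWP ($z=2$) or a Lévy walk ($1<z<2$), then*
$$c\,\varepsilon^{-(z-1)}\le\mathbf D^*\le C\varepsilon^{-(z-1)}.$$

*(ii) If the MDCs move in straight lines, then at every density*
$$c\log(1/\varepsilon)\le\mathbf D^*\le C\log^4(1/\varepsilon).$$

*(iii) If $\lambda_m\ge\lambda_c$, then for all three mobility models*
$$c\log(1/\varepsilon)\le\mathbf D^*\le C\log^{\chi}(1/\varepsilon),$$
*where $\chi=24/\kappa$ depends only on $\alpha$.*

Finiteness and the upper bounds follow by inserting Lemmas 2 and 3 into Theorem 2. The lower bounds are Theorems 3 and 4.

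### A. Achievable Delay

**Theorem 2.** *Assume $\mathsf F(\zeta,\gamma,\beta)$. Run the scheduler with $c_k=\bar N/(12(n-k)^2)$ if $\zeta>1$, and with $c_k=\bar N/(6n)$ if $\zeta=1$. Then, for every $\varepsilon\in(0,1)$,*

$$\sup_{b,t}\mathbb EL_b(t)\le CH,\qquad H=\begin{cases}r_n^{\zeta-1},&\zeta>1,\\ n^{(\beta+1)/\gamma},&\zeta=1.\end{cases}$$

*Proof:* Fix an integer $p\ge4$ and an interval $I'$ of $U$ slots. For $h$ of level $k$, (3) gives $\|d_h(I)\|_{lp}\le Cp^\beta r_k^{\gamma\zeta-1}|I|^{1-\gamma}$. Thus Lemma 5 applies with $\theta=\theta_k$ and $\tau=\lceil(Cp^\beta/c_k)^{1/\gamma}r_k^\zeta\rceil$. Together with (6), it gives

$$
\Bigl\|\max_{I'}|m_h|\Bigr\|_p\le C\,c_k^{1-1/\gamma}p^{\beta/\gamma}\,r_k^{\zeta-1}\,(1+Ur_k^{-\zeta})^{1/p}. \tag{8}
$$

In the same way, the maximum of each $|\ell_e|$ over $I'$ has norm at most $Cp^{\beta/\gamma}U^{1/p}$. This bound also holds for $B_b$, because each $B_b(t)$ is Poisson with bounded mean. Finally, since $\varepsilon\ge1/r_n$, Lemma 5 with $\theta=\Gamma/(2r_n)$ and $U=1$ bounds the mean of the first term of (7) by $Cp^{\beta/\gamma}r_n^{\zeta-1}$.

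If $\zeta>1$, take $U=\lceil r_n^\zeta\rceil$ and a fixed $p\ge\max\{4,2\zeta/(\zeta-1)\}$. Then (8) is at most

$$C r_n^{\zeta-1}(n-k)^{2/\gamma}\,2^{-(n-k)(\zeta-1)/2},$$

whose sum over $k$ is at most $CH$.

If $\zeta=1$, take $U=r_n^2$ and $p=n$, so that $(1+U)^{1/p}\le5$. Each of the $3n$ Haar functions with $h(b)\neq0$ then contributes at most $Cn^{(\beta+1)/\gamma-1}$.

In both cases, the first term of (7) has mean at most $CH$, and

$$\Bigl\|\max_{I'}Y_b\Bigr\|_p\le CH,\qquad \Delta:=\varepsilon\Gamma U/2\ge cH .$$

Divide $[0,t]$ backwards from $t$ into blocks of $U$ slots, and let $Y^{(j)}$ be the maximum of $Y_b$ on block $j\ge0$. Since $(x-y)^+\le x^3/y^2$ for $x\ge0$ and $y>0$, the maximum in (7) has mean at most

$$\mathbb EY^{(0)}+\sum_{j\ge1}\mathbb E(Y^{(j)}-j\Delta)^+\le CH+\sum_{j\ge1}\frac{(CH)^3}{(j\Delta)^2}\le C'H. \qquad ∎$$

### B. Converse for Sparse Fleets

A square of side $r\approx1/\varepsilon$ has spare capacity of order $r$ per slot, and it can import order $r$ more. With probability bounded away from zero, it lacks a large multiple of $r$ MDCs for order $r^z$ slots. This leaves order $r^{z-1}$ packets per cell.

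**Theorem 3.** *If $\lambda_m<\lambda_c$, then for small $\varepsilon$ every policy has $\mathbf D\ge c\,\varepsilon^{-(z-1)}$. This holds even for policies that know the future.*

*Proof:* Let $r=\lfloor1/\varepsilon\rfloor$ and $u=\lfloor c_*r^z\rfloor$. Fix a square $Q$ of side $r$ and an interval $I=(t-u,t]$ with $t\ge u$. Let $V$ be the conditional mean of $S_{Q^+}(I)$ given all positions and activities.

Every policy satisfies $L_Q(t)\ge(A_Q(I)-S_{Q^+}(I))^+$. Also $\mathbb EV=\Gamma(r+6)^2u\le\xi r^2u+49\Gamma ru$. By Jensen's inequality,

$$
\mathbb EL_Q(t)\ge\mathbb E\bigl(\mathbb EV-V-49\Gamma ru\bigr)^+ . \tag{9}
$$

The trajectories, marked with their activities, form a Poisson process. Call its intensity measure $\nu$. Let $\mathcal B$ be the set of trajectories that lie in $Q$ throughout $I$. Applying Lemma 1(a) to those that start in the central square of side $r/2$ gives

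$$\lambda_mr^2/8\le\nu(\mathcal B)\le\lambda_mr^2 .$$

Let $K$ be a large constant and $\delta=K/r<1$. Let $\mathbb P'$ be the Poisson law with intensity $(1-\delta\mathbf 1_{\mathcal B})\nu$. Under $\mathbb P'$, the active MDCs in slot $s\in I$ form a PPP of intensity $\mu-\delta\phi_s$. Here $\phi_s$ is supported in $Q$, $0\le\phi_s\le\mu$, and $\int\phi_s=\vartheta\nu(\mathcal B)$. Therefore

$$\mathbb E'V=qe^{-\mu/\lambda_c}\sum_{s\in I}\int_{Q^+}(\mu-\delta\phi_s)\,e^{\delta\,g*\phi_s}.$$

We have $g*\phi_s\le1$, and $e^x\le1+x+x^2$ on $[0,1]$. So the integrand is at most $\mu-\delta\phi_s+\delta\mu\,g*\phi_s+\mu\delta^2$. Since $\int g*\phi_s=\lambda_c^{-1}\int\phi_s$,

$$\mathbb E'V\le\mathbb EV-\delta qe^{-\mu/\lambda_c}\Bigl(1-\frac\mu{\lambda_c}\Bigr)\vartheta\nu(\mathcal B)u+CK^2u\le\mathbb EV-cKru+CK^2u .$$

The last step uses $\mu<\lambda_c$. The variance of $V$ under $\mathbb P'$ is at most $Cr^2u^2$, uniformly in $K$, by (15) in Appendix B. By Chebyshev's inequality, we can fix $K$ so that for all large $r$ the event

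$$\mathcal E=\{V\le\mathbb EV-(49\Gamma+1)ru\}$$

has $\mathbb P'(\mathcal E)\ge1/2$.

The likelihood ratio satisfies $\mathbb E(d\mathbb P'/d\mathbb P)^2=e^{\delta^2\nu(\mathcal B)}\le e^{\lambda_mK^2}$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge e^{-\lambda_mK^2}/4$. Now (9) gives $\mathbb EL_Q(t)\ge cru$. Tiling the plane by such squares yields $\mathbf D\ge cu/r\ge c'\varepsilon^{-(z-1)}$. ∎

### C. Converse at Every Density

**Theorem 4.** *For every density and each of the three mobility models, every causal policy has $\mathbf D\ge c\log(1/\varepsilon)$ for small $\varepsilon$.*

*Proof:* Assume $\mathbf D<\infty$. Let $O_b(t)$ count the successful dummy links of the MDCs located in $b$, and let $\Lambda=[0,N)^2$. Counting packets gives

$$
\mathbb EO_\Lambda(0,T]\le\varepsilon\Gamma N^2T+CNT+\mathbb EL_\Lambda(T). \tag{10}
$$

For each large $N$, (1) provides a sequence $T\to\infty$ along which the last term stays bounded.

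With probability $e^{-49\xi u}$, no packet arrives in $b^+$ during $(s,s+u]$. By causality, this event is independent of the pair $(L_{b^+}(s),S_b(s,s+u])$. On it, the MDCs in $b$ can collect at most $L_{b^+}(s)$ packets. Hence

$$\mathbb EO_b(s,s+u]\ge e^{-49\xi u}\bigl(\Gamma u-\mathbb EL_{b^+}(s)\bigr).$$

Sum this over $0\le s\le T-u$ and over the cells with $b^+\subset\Lambda$. The left side sums to at most $u\,\mathbb EO_\Lambda(0,T]$. Divide by $N^2T$, apply (10), and let first $T$ and then $N$ tend to infinity. We obtain

$$\varepsilon\Gamma u\ge e^{-49\xi u}(\Gamma u-49\xi\mathbf D).$$

Take $u=\lfloor\log(1/(2\varepsilon))/(49\Gamma)\rfloor$. Then $e^{-49\xi u}\ge2\varepsilon$, and so $\mathbf D\ge u/98$. ∎

## V. DISCUSSIONS

### A. Impact of Density of MDCs

The density at which (2) stops increasing is also the density at which polynomial delay disappears. For $\alpha=3$, $R_s=10$ m and $T_s=10$ dB, we get $\lambda_c\approx2.8\times10^{-4}\ \mathrm m^{-2}$. This lies within the range of MDC densities considered in [1], although the interference model there is different.

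The tuning of ALOHA matters. The proof of Theorem 3 uses only $\mu<\lambda_c$. A dense SRWP or Lévy fleet whose fixed access probability is too small therefore remains in the polynomial phase.

### B. Impact of Velocity and Mobility Pattern

Sun *et al.* observed that velocity has little effect on coverage. In our model, neither coverage nor capacity depends on the motion at all. Speed, pause duration and minimum walk duration affect only the constants in Theorem 1. The exponent in the sparse phase is set by the tail of the walk duration. Sufficiently near capacity, a slow fleet moving in straight lines thus outperforms a fast SRWP fleet of the same sparse density.

### C. Scope of the Results

The results are asymptotic, and we have not optimized the constants. They concern the wait for collection. Trips to access points triggered by a full buffer, as in [1], make the trajectories depend on the queues and are not covered. The converses hold for the channel access rule and link model of Section II. A controller that could silence MDCs or exploit shorter links would face a different capacity. Finally, our scheduler exchanges counts within squares of side of order $R_s/\varepsilon$, and we do not charge for this signaling.

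## VI. CONCLUSION

We have determined the near-capacity delay exponent of an infinite network of uncontrolled MDCs with dense sensors and optimally tuned ALOHA. Below the critical density the exponent is $z-1$, where $r^z$ is the time an MDC needs to travel a distance $r$. At or above the critical density it is zero. Two questions remain: the exact power of the logarithm when the exponent is zero, and whether a scheduler with a bounded coordination range can attain the same exponents.

## APPENDIX A: PROOF OF LEMMA 1

All three claims are immediate for straight lines. For the other models, let $\Sigma_j$ be the displacement during the first $j$ epochs after $\sigma_s$. These epochs are independent of $\mathcal F_s$, and each lasts at least $w$.

(a) Take $s=0$. The initial epoch has finite length, so it moves the MDC by more than $r/8$ with probability $o(1)$. At most $j_0=c_*r^z/w+1$ further epochs begin by time $c_*r^z$. During them the displacement stays in the convex hull of $\Sigma_0,\dots,\Sigma_{\lfloor j_0\rfloor}$. Truncating the symmetric steps at length $r$ and applying Kolmogorov's inequality gives

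$$\mathbb P\Bigl(\max_{j\le j_0}|\Sigma_j|>\frac r8\Bigr)\le j_0\mathbb P(vW>r)+\frac{64j_0}{r^2}\mathbb E[(vW)^2;vW\le r]\le Cj_0r^{-z}.$$

This is below $1/4$ for small $c_*$ and large $r$.

(b) Esseen's inequality [14] states that a random vector in $\mathbb R^2$ with characteristic function $\phi$ lies in any given square of side $r$ with probability at most $Cr^2\int_{|y|\le1/r}|\phi(y)|\,dy$.

One step has characteristic function $\mathbb E\,\mathrm J_0(vW|y|)$, where the Bessel function satisfies $1-|\mathrm J_0(x)|\ge c\min\{1,x^2\}$. Its modulus is therefore at most $e^{-c|y|^z}$ for $|y|\le1$. It follows that

$$\sup_x\mathbb P(\Sigma_j\in x+Q)\le\min\{1,Cr^2j^{-2/z}\}.$$

The number of slots spent in $Q$ is at most the continuous time spent, during $[s,s+u]$, in the concentric square of side $r+2v$. The current epoch contributes at most $Cr$ to this time. The motion within later epoch $j+1$ is independent of $\Sigma_j$ and has finite mean duration. The expectation in (b) is thus at most

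$$Cr+C\sum_{1\le j\le u/w+1}\min\{1,r^2j^{-2/z}\}.$$

For $z<2$ this is at most $Cr^z$. For $z=2$, the inequality $\min\{1,x\}\le\sqrt x$ bounds it by $Cr\sqrt u$. These are the stated bounds.

(c) The first claim holds because an epoch is a bounded pause followed by a straight walk. For the second, put $y=t-\sigma_s$. We may assume that $y$ is large. Condition also on all later walk durations, so that the directions remain independent and uniform. Let $j$ be the number of later epochs begun by time $t$, and let $\ell$ be the longest distance walked in one of them up to time $t$. Then $y\le j(w_0+\ell/v)$.

If $j\ge\sqrt y$, at least $j-1$ steps have length at least $vw$. Esseen's inequality then bounds the probability by $C/j$. If $j<\sqrt y$, then $\ell\ge v(\sqrt y-w_0)$. A uniform point on a circle of radius $\ell$ falls in any given unit square with probability at most $C/\ell$. Both cases give $Cy^{-1/2}$. ∎

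## APPENDIX B: PROOF OF LEMMA 2

Let $\eta$ be the Poisson process of trajectories $\omega$, marked with their activities, and let $\nu$ be its intensity. For a bounded functional $\Phi$, put $\nabla_\omega\Phi=\Phi(\eta+\delta_\omega)-\Phi(\eta)$.

*Three standard estimates.* Give each trajectory an independent uniform label in $[0,1]$. By the martingale representation of Last and Penrose [15], $\Phi-\mathbb E\Phi$ is the compensated Poisson integral of

$$\phi(s,\omega)=\mathbb E[\nabla_\omega\Phi\mid\text{points with labels below }s].$$

Rosenthal's inequality [16], [17] states that a martingale $\mathcal M$ started at zero satisfies $\|\mathcal M_1\|_p\le Cp\,(\|\langle\mathcal M\rangle_1^{1/2}\|_p+\|\sup|\Delta\mathcal M|\|_p)$ for $p\ge2$. Here $\langle\mathcal M\rangle_1=\iint\phi^2$ and $\mathbb E\sup|\Delta\mathcal M|^p\le\iint\mathbb E|\phi|^p$. Minkowski's and Jensen's inequalities then give

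$$
\|\Phi-\mathbb E\Phi\|_p\le Cp\sum_{k\in\{2,p\}}\Bigl(\int\|\nabla_\omega\Phi\|_p^k\,\nu(d\omega)\Bigr)^{1/k}. \tag{11}
$$

Next, suppose that $|\nabla_\omega\Phi|\le J(\omega)$, where $J$ does not depend on $\eta$ and

$$
\int J^k\,d\nu\le k!\,MG^{k-1}\qquad(k\ge2). \tag{12}
$$

The exponential supermartingale of the same integral gives, for $|y|<1/G$,

$$\log\mathbb Ee^{y(\Phi-\mathbb E\Phi)}\le\int(e^{|y|J}-1-|y|J)\,d\nu\le\frac{MGy^2}{1-G|y|}.$$

This is a Bernstein bound (compare [18]), and it implies

$$
\|\Phi-\mathbb E\Phi\|_p\le Cp\,(\sqrt{MG}+G). \tag{13}
$$

Finally, let $J(\omega)=\sum_{t\in I}f_t(\omega(t))$ with deterministic $f_t\ge0$. Then (12) holds with $M=\int J\,d\nu=\lambda_m\sum_t\int f_t$ and with any $G$ such that

$$\mathbb E\Bigl[\sum_{t\in I,\,t\ge s}f_t(x+X(t))\Bigm|\mathcal F_s\Bigr]\le G\quad\text{for all }x\text{ and all }s\in I.$$

This is Kac's moment argument: bound $J^k$ by $k!$ times the sum over $t_1\le\dots\le t_k$, and condition successively on $\mathcal F_{t_{k-1}},\dots,\mathcal F_{t_1}$.

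*The effect of one MDC.* Let $\Psi(\eta_t)=\sum_{y\in\eta_t\cap Q}\pi_y$ and

$$V=\sum_{t\in I}\Psi(\eta_t)=\mathbb E[S_Q(I)\mid\eta].$$

Let $g_0>0$ be the value of $g$ at distance $\sqrt2$. If a cell holds $j$ active MDCs, their success probabilities sum to at most $j(1-g_0)^{j-1}\le C$. In particular $V\le Cr^2u$.

For $j\in\mathbb Z^2$ put $a(j)=(1+|j|)^{-\alpha}$. With $\lfloor x\rfloor$ denoting the cell of $x$, define

$$a_Q(x)=\sum_{b\subset Q}a(\lfloor x\rfloor-b)=\sum_{j}a(j)\mathbf 1_{Q+j}(x).$$

Since $\alpha>2$, we have $a_Q\le C$ and $\int a_Q\le Cr^2$. Adding an active MDC at $x$ changes $\Psi$ by

$$
\nabla_x\Psi=q\mathbf 1_Q(x)\prod_{y\in\eta_t}(1-g(x-y))-\sum_{y\in\eta_t\cap Q}\pi_y\,g(x-y). \tag{14}
$$

Summing cell by cell gives $|\nabla_x\Psi|\le Ca_Q(x)$ for every configuration. Hence $|\nabla_\omega V|\le CJ_Q(\omega)$, where $J_Q(\omega)=\sum_{t\in I}a_Q(\omega(t))$.

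By Lemma 1(b), condition (12) holds with $M=Cr^2u$ and $G=Cu\min\{1,(r^z/u)^{2\gamma_0}\}$. So (13) yields

$$
\|V-\mathbb EV\|_p\le Cp\,ru\,\min\{1,(r^z/u)^{\gamma_0}\}. \tag{15}
$$

The same bound holds under any intensity smaller than $\nu$, because (12) is preserved.

*Conclusion.* Write

$$Z_Q(I)=\bigl(A_Q(I)-\xi r^2u\bigr)-\bigl(S_Q(I)-V\bigr)-\bigl(V-\mathbb EV\bigr).$$

The first term is a centered Poisson variable. Given $\eta$, the second is a centered sum of independent Bernoulli variables with total mean at most $Cr^2u$. Both have $L^p$ norm at most $Cpr\sqrt u$, which is within the first bound of (3) for every $\gamma\le1/2$. The third term is covered by (15).

The variables $N_e(t)$ are also independent given $\eta$. If $e$ leaves $b$, adding an active MDC at $x$ changes $\mathbb E[N_e(t)\mid\eta]$ by at most $Ca_b(x)$. The same argument with $r=1$ gives the second bound of (3). ∎

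## APPENDIX C: PROOF OF LEMMA 3

Put $\gamma=\kappa/8$. By Appendix B, it is enough to prove

$$
\|V-\mathbb EV\|_p\le Cp^2\,ru\,(r/u)^\gamma. \tag{16}
$$

We apply (11), splitting $\nabla_\omega V$ into its mean and its fluctuation.

We use one consequence of Lemma 1(c). If the $f_t$ are constant on cells and $0\le f_t\le Ca_Q$, then in Kac's estimate we may take

$$
G=C\min\Bigl\{u,\ r+\sqrt u\,\max_t\int f_t\Bigr\}. \tag{17}
$$

Indeed, the current epoch spends at most $Cr$ slots in each translate of $Q$, and each later slot contributes at most $C(1+t-\sigma_s)^{-1/2}\int f_t$.

*The mean.* Since $\mu\int g=1$, taking expectations in (14) gives

$$\mathbb E\nabla_x\Psi=\frac qe\bigl(\mathbf 1_Q(x)-\mu\,g*\mathbf 1_Q(x)\bigr)=\frac{q\mu}e\int g(y)\bigl(\mathbf 1_Q(x)-\mathbf 1_Q(x-y)\bigr)dy .$$

Thus $|\mathbb E\nabla_x\Psi|\le C\psi(x)$, where $\psi=\sum_ja(j)|\mathbf 1_Q-\mathbf 1_{Q+j}|\le Ca_Q$. Because $\kappa\le1$ and $\kappa<\alpha-2$,

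$$\int\psi\le C\sum_ja(j)\min\{r^2,r|j|\}\le Cr^{2-\kappa}\sum_ja(j)|j|^\kappa\le Cr^{2-\kappa}.$$

So $J(\omega)=\sum_{t\in I}\psi(\omega(t))$ satisfies (12) with $M=Cr^{2-\kappa}u$ and $G=C\min\{u,r^{2-\kappa}\sqrt u\}\le M$. Bounding the minimum by a weighted geometric mean gives

$$MG\le Cr^{2-\kappa}u\cdot u^{1-\kappa/2}\bigl(r^{2-\kappa}\sqrt u\bigr)^{\kappa/2}\le Cr^2u^{2-2\gamma}.$$

For $k\in\{2,p\}$ we conclude that

$$
\Bigl(\int|\mathbb E\nabla_\omega V|^k\,d\nu\Bigr)^{1/k}\le CkG(M/G)^{1/k}\le Cp\sqrt{MG}\le Cp\,ru^{1-\gamma}. \tag{18}
$$

*The fluctuation.* Taking a second difference in (14) gives

$$|\nabla_{x'}\nabla_x\Psi|\le\bigl(\mathbf 1_Q(x)+\mathbf 1_Q(x')\bigr)g(x-x')+\sum_{y\in\eta_t\cap Q}\pi_y\,g(x-y)g(x'-y).$$

The right side is at most $C\sum_{b\subset Q}a(\lfloor x\rfloor-b)\,a(\lfloor x'\rfloor-b)$. Fix $\omega$, and let $f_t(x')$ be this bound evaluated at $x=\omega(t)$. Then $f_t\le Ca_Q$ and $\int f_t\le Ca_Q(\omega(t))\le C$.

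Apply (13) to the functional $\nabla_\omega V$. We may take $M=CJ_Q(\omega)$. By (17), we may take $G'=Cu(r/u)^{2\gamma}$ in place of $G$, since $\min\{u,r+\sqrt u\}\le2u(r/u)^{2\gamma}$ for $\gamma\le1/4$. This gives

$$\|\nabla_\omega V-\mathbb E\nabla_\omega V\|_p\le Cp\sqrt{J_Q(\omega)G'}$$

whenever $J_Q(\omega)\ge G'$. When $J_Q(\omega)<G'$, the same inequality follows from $|\nabla_\omega V|\le CJ_Q(\omega)$.

Now $J_Q\le Cu$ and $\int J_Q\,d\nu\le Cr^2u$. Hence, for $k\in\{2,p\}$,

$$
\Bigl(\int\|\nabla_\omega V-\mathbb E\nabla_\omega V\|_p^k\,d\nu\Bigr)^{1/k}\le Cp\,r^{2/k}\sqrt{uG'}\le Cp\,ru\,(r/u)^\gamma. \tag{19}
$$

Inserting (18) and (19) into (11) proves (16). ∎

## APPENDIX D: PROOF OF LEMMA 5

Extend $\Xi$ by zero to $t\le0$. Let $\Omega(I)$ be the maximum of $|\Xi(I'')|$ over subintervals $I''$ of $I$. If $|I|=2^j$, every subinterval is a disjoint union of at most two dyadic subintervals of each length. Therefore

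$$\|\Omega(I)\|_{lp}\le2\sum_{i=0}^j2^{(j-i)/(lp)}\,\theta\tau^\gamma2^{i(1-\gamma)}\le C\theta\tau^\gamma|I|^{1-\gamma},$$

because $1-\gamma-1/(lp)\ge1/4$. Rounding the length up to a power of two extends this bound to all intervals.

Fix a block $(t_0-\tau,t_0]$ and put $\Omega_j=\Omega((t_0-2^{j+1}\tau,t_0])$. For $t$ in the block, classify $s$ according to whether $t-s\le\tau$ or $2^{j-1}\tau<t-s\le2^j\tau$ for some $j\ge1$. This gives

$$\mathcal R_\theta[\Xi](t)\le\Omega_0+\sum_{j\ge1}(\Omega_j-2^{j-1}\theta\tau)^+\le\Omega_0+\sum_{j\ge1}\frac{\Omega_j^{\,l}}{(2^{j-1}\theta\tau)^{l-1}} .$$

The $j$-th summand has $L^p$ norm at most $C_\gamma\theta\tau2^{j(1-\gamma l)}\le C_\gamma\theta\tau2^{-j}$. So the maximum over one block has norm at most $C_\gamma\theta\tau$. The interval $I'$ is covered by at most $1+U/\tau$ blocks, and adding their $p$-th moments completes the proof. ∎
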